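# False limit points of an SQP algorithm with a determinant test for minimax problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Minimax problems; SQP algorithm; Working set; Linear independence; Nonmonotone line search; False convergence

**Abstract.** The SQP algorithm of Hu, Chen, Chen and Li for minimax problems lowers an activity tolerance until the retained gradients pass a determinant test. We ask where it can converge when linear independence holds at the iterates but possibly not at their limit. Let the functions be $C^2$, let $\bar x$ be a nonstationary point with pairwise distinct active gradients, and let the Armijo constant $\alpha$ and the backtracking factor $\beta$ satisfy $\beta\ge 4\alpha/27$. Then $\bar x$ is a limit of the algorithm, for some initial data and some bounded, uniformly positive definite matrices, if and only if these gradients are affinely dependent and not all parallel. The constant $4/27$ is best possible. The failure also occurs with exact Hessians. For a strictly convex quadratic plus the $\ell_1$ norm, with a nonzero minimizer whose dual slacks sum to more than 2, the algorithm converges to a nonstationary point from almost every starting point near the minimizer.

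## 1. Introduction

This paper concerns the problem

$$(P)\qquad \min_{x\in R^n}F(x),\qquad F(x)=\max_{j\in I}f_j(x),\tag{1.1}$$

where $I$ is finite and the $f_j$ are smooth. Write $g_j=\nabla f_j$ and $I(x)=\{j: f_j(x)=F(x)\}$. A point $x$ is *stationary* if

$$0\in\operatorname{conv}\{g_j(x): j\in I(x)\}.\tag{1.2}$$

We call $x$ *regular* if the vectors $(g_j(x),-1)$, $j\in I(x)$, are linearly independent, and *singular* otherwise.

SQP methods that linearize all the functions need no regularity for global convergence (see Refs. [2,3]). Neither does the method of Zhou and Tits [4], which carries selected indices from one iteration to the next. Hu, Chen, Chen and Li [1] reduce the subproblem in another way. They combine the pivoting technique of [5] with the identification function of [6]: the functions within a tolerance of the maximum are kept, and the tolerance is halved until a Gram determinant is large enough. Their independence assumption is stated at the iterates, while their lower bound on the tolerance needs it at the limit points as well. The difference matters in practice. For example, if $F$ contains an $\ell_1$ term, every point at which two of its components vanish is singular.

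It is therefore natural to ask which nonstationary points can be limits of this algorithm when all its iterates are regular. We obtain the following answers.

1. A run with a nonstationary accumulation point converges to that point, and the point is singular. If $\beta\ge4\alpha/27$, its active gradients are not all parallel (Theorem 3.1). The constant is sharp (Example 5.3).
2. Conversely, in every $C^2$ problem, every nonstationary singular point whose active gradients are distinct and not all parallel is the limit of a run. Here the initial tolerance is small and the matrices are suitably chosen, subject to the usual uniform bounds (Theorem 3.2).
3. Near minimizers of a certain type, a cone of starting points fails for all matrices within given bounds (Theorem 4.1). For quadratics with a common positive definite Hessian, used exactly, almost every nearby starting point fails (Theorem 4.2). For $\ell_1$ problems these minimizers are described by an explicit inequality (Proposition 4.1).

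The closest earlier results known to us are the jamming examples for steepest descent [7,8] and the analysis of the gradient method by Asl and Overton [9]. The idea that the Armijo condition can force summable step sizes on a nonsmooth function appears in [9]. Those works treat particular functions, and methods with no protection against jamming. Here the method has such a protection, and its false limits are characterized for general problems. Our treatment of the nonmonotone search uses the backward argument of Grippo, Lampariello and Lucidi [10]; see [11] for related finite-length estimates.

Section 2 recalls the algorithm and proves two lemmas. Section 3 characterizes the false limits, and Section 4 studies runs that start near a minimizer. Examples are given in Section 5, and Section 6 concludes.

## 2. Algorithm

The following is assumed throughout.

**(H1)** Each $f_j$ is continuously differentiable.

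Put $e_j(x)=F(x)-f_j(x)$, and let $N_J(x)$ be the matrix with columns $(g_j(x),-1)$, $j\in J$. We say that $J$ is *independent at $x$* if $N_J(x)$ has full column rank. At a regular point, the multiplier estimate $\lambda(x)$ of [1] is the unique minimizer over $\lambda\in R^{I}$ of

$$\Big\|\sum_j\lambda_jg_j(x)\Big\|^2+\Big(1-\sum_j\lambda_j\Big)^2+\sum_je_j(x)^2\lambda_j^2 .\tag{2.1}$$

With $\lambda=\lambda(x)$, define

$$\rho(x)=\Big\|\Big(\sum_j\lambda_jg_j(x),\ 1-\sum_j\lambda_j,\ \big(\min\{e_j(x),\lambda_j\}\big)_{j\in I}\Big)\Big\|^{1/2},\qquad I(x,\varepsilon)=\{j: e_j(x)\le\varepsilon\rho(x)\}.$$

In [1] the minimum is printed with $-e_j$ in place of $e_j$. All our arguments apply to both versions. The regular points form an open set, on which $\lambda$ and $\rho$ are continuous.

**Algorithm A.** Start with $\varepsilon=\varepsilon_{k-1}$. Halve $\varepsilon$ until $J=I(x^k,\varepsilon)$ satisfies $\det(N_J(x^k)^TN_J(x^k))\ge\varepsilon$. Return $I_k=J$ and $\varepsilon_k=\varepsilon$.

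At a regular point this terminates, since $I(x^k,\varepsilon)=I(x^k)$ for small $\varepsilon$.

**Algorithm B.** Choose $\alpha\in(0,\frac12)$, $\beta\in(0,1)$, $\tau\in(2,3)$, $\varepsilon_{-1}>0$ and $x^0$. For $k=0,1,\dots$, do the following.

*Step 1.* Compute $I_k$ and $\varepsilon_k$ by Algorithm A.

*Step 2.* With a symmetric positive definite $H_k$, find the solution $(z_k,d^k)$ of

$$\min\ z+\tfrac12d^TH_kd\quad\text{s.t.}\quad g_j(x^k)^Td-e_j(x^k)\le z,\quad j\in I_k.\tag{2.2}$$

Stop if $d^k=0$.

*Step 3.* Find $\tilde d^k$ from the linear system

$$\begin{gathered}H_k\tilde d+\sum_{j\in I_k}\gamma_jg_j(x^k)=0,\qquad \tilde z=\sum_{j\in I_k}\gamma_j,\\ g_j(x^k)^T\tilde d-\tilde z=-\|d^k\|^\tau-f_j(x^k+d^k)+F(x^k)+z_k,\quad j\in I_k.\end{gathered}\tag{2.3}$$

Replace $\tilde d^k$ by $0$ if $\|\tilde d^k\|\ge\|d^k\|$.

*Step 4.* Put $R_k=\max\{F(x^{k-l}):0\le l\le\min(k,2)\}$ and $q_k=(d^k)^TH_kd^k$. Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with

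$$F(x^k+td^k+t^2\tilde d^k)\le R_k-\alpha tq_k,\tag{2.4}$$

and set $x^{k+1}=x^k+t_kd^k+t_k^2\tilde d^k$.

A *run* is a sequence generated in this way. If it stops, or reaches a singular point, where Step 1 is undefined, we continue it by $t_k=0$ and $x^{k+1}=x^k$. The other assumptions that we take from [1] are the following.

**(H2)** Every iterate $x^k$ is regular.

**(H3)** There are constants $0<a\le b$ with $a\|d\|^2\le d^TH_kd\le b\|d\|^2$ for all $d$ and $k$.

In [1] the $H_k$ come from a damped BFGS formula, but the global analysis uses only (H3). We allow any matrices satisfying (H3).

The KKT conditions of (2.2) give weights $\lambda_j^k\ge0$, $j\in I_k$, with sum one, such that

$$H_kd^k=-\sum_j\lambda_j^kg_j(x^k),\qquad z_k=-q_k-\sum_j\lambda_j^ke_j(x^k).\tag{2.5}$$

In particular, $g_j(x^k)^Td^k\le-q_k$ for $j\in I(x^k)\subseteq I_k$, so the line search is finite. The sequence $R_k$ is nonincreasing, and we denote its limit by $R_\infty$.

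**Lemma 2.1.** *If $\bar x$ is not stationary, then $\rho$ is bounded away from zero on the regular points near $\bar x$.*

**Proof.** Suppose that $\rho(y^\nu)\to0$ with $y^\nu\to\bar x$. The negative parts of the components of $\lambda(y^\nu)$ tend to zero, and the sum of the components tends to one. So a subsequence converges to some $\lambda\ge0$ with sum one. This limit satisfies $\sum_j\lambda_jg_j(\bar x)=0$ and $\lambda_je_j(\bar x)=0$ for all $j$, a contradiction. □

We say that $J$ *certifies* $\bar x$ if $0\in\operatorname{conv}\{g_j(\bar x):j\in J\cap I(\bar x)\}$.

**Lemma 2.2.** *Let $W$ be a neighborhood of $\bar x$, and fix $a,b$. There are $c,\delta,C>0$ with the following property. Suppose that a run satisfies (H3), and that no set $I_k$ computed at a point $x^k\in W$ certifies $\bar x$. If $\|x^K-\bar x\|\le\delta$ and $R_K-R_\infty\le\delta$, then for $k\ge K$ the iterates stay in $W$, every computed direction has $\|d^k\|\ge c$, and*

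$$\sum_{k\ge K}\big(t_k+\|x^{k+1}-x^k\|\big)\le C(R_K-R_\infty).\tag{2.6}$$

**Proof.** We first claim that there are $c>0$ and a closed ball $U\subseteq W$, with center $\bar x$ and radius $2r$, on which all computed directions of all such runs have norm at least $c$. Otherwise there are subproblems (2.2), at points tending to $\bar x$ and with one fixed noncertifying working set $J$, whose directions tend to zero. By (2.5), $\sum_j\lambda_jg_j\to0$. For an active index $i$ we also have $\sum_j\lambda_je_j\le-z\le-g_i^Td\to0$. A limit of the multipliers shows that $J$ certifies $\bar x$, and the claim follows.

Put $s_k=\|x^{k+1}-x^k\|$. We have $s_k\le2t_k\|d^k\|$ and $\|d^k\|\le\max_j\|g_j(x^k)\|/a$. Hence one fixed ball contains $x^k,\dots,x^{k+3}$ whenever $x^k\in U$. Let $L$ be a Lipschitz constant of $F$ on this ball.

Fix $k\ge K$ with $x^k\in U$, and put $\Delta_i=R_k-F(x^i)$. For $i=k,k+1,k+2$,

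$$\Delta_{i+1}\ge\alpha at_i\|d^i\|^2\ge\tfrac14\alpha as_i^2,\qquad \Delta_i\le\Delta_{i+1}+Ls_i .\tag{2.7}$$

Moreover, $\min\{\Delta_{k+1},\Delta_{k+2},\Delta_{k+3}\}=R_k-R_{k+3}\le\delta$. Applying (2.7) backwards from the minimizing index, we get $s_k\le r/3$ if $\delta$ is small enough.

Consequently, $\|x^k-\bar x\|\le r$ implies $x^k,\dots,x^{k+3}\in U$. In that case $\Delta_{i+1}\ge\frac12\alpha acs_i$, so $\Delta_i\le B\Delta_{i+1}$ with $B=1+2L/(\alpha ac)$. Therefore

$$\alpha ac^2t_k\le\Delta_{k+1}\le B^2(R_k-R_{k+3}).$$

Now $s_k=O(t_k)$ and $\sum_{k\ge K}(R_k-R_{k+3})\le3(R_K-R_\infty)$. For small $\delta$, induction gives $\|x^k-\bar x\|\le r$ for all $k\ge K$, and (2.6) follows. □

## 3. Global convergence

In this section $\bar x$ is a nonstationary point, $\bar I=I(\bar x)$ and $\bar g_j=g_j(\bar x)$. We normalize $\bar x=0$ and $F(\bar x)=0$. We begin with the necessary conditions.

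**Theorem 3.1.** *Suppose that (H1)–(H3) hold and that $\bar x$ is an accumulation point of the run. Then*

(i) *$x^k\to\bar x$ and $\sum_kt_k<\infty$;*

(ii) *$\varepsilon_k\to0$, and $\bar x$ is singular;*

(iii) *if $\beta\ge4\alpha/27$, the vectors $\bar g_j$, $j\in\bar I$, are not all parallel.*

**Proof.** (i) No set certifies $\bar x$, and $R_\infty\ge F(\bar x)$. So Lemma 2.2 applies with $W=R^n$ and a suitable large $K$. It gives (i), and also $q_k\ge ac^2$ for large $k$.

(ii) Suppose that $\bar I\subseteq I_k$ for all large $k$. For $j\in\bar I$, the constraints of (2.2) and (2.5) give

$$f_j(x^k+td^k+t^2\tilde d^k)=(1-t)f_j(x^k)+t\big(f_j(x^k)+g_j(x^k)^Td^k\big)+o(t)\le F(x^k)-tq_k+o(t),$$

uniformly in $k$. The other functions are not maximal near $\bar x$. Hence $t_k$ is bounded away from zero, contrary to (i). By Lemma 2.1, a positive lower bound on $\varepsilon_k$ would imply $\bar I\subseteq I_k$ for large $k$. Thus $\varepsilon_k\to0$.

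If $\bar x$ were regular, there would be $\bar\varepsilon>0$ such that, for $x$ near $\bar x$ and $\varepsilon\le\bar\varepsilon$, the set $I(x,\varepsilon)$ lies in $\bar I$ and has Gram determinant at least $\bar\varepsilon$. For large $k$, no tolerance below $\bar\varepsilon$ would be halved. This contradicts $\varepsilon_k\to0$.

(iii) Suppose that the gradients are parallel. Since $\bar x$ is not stationary, we can write $\bar g_j=c_jg$ with $\max c_j=1$ and $c_0=\min c_j>0$. Then

$$F(x)=\max\{g^Tx,\ c_0g^Tx\}+o(\|x\|).$$

Put $\sigma_k=g^Tx^k$ and $p_k=\sigma_k-\sigma_{k+1}$. Using an index in $I(x^k)$, we get $-g^Td^k\ge(1-o(1))q_k$. Hence

$$p_k=-(1+o(1))t_kg^Td^k\ge(1-o(1))t_kq_k .$$

So $\sigma_k$ eventually decreases strictly to zero, and $\|x^k\|=O(\sum_{i\ge k}t_i)=O(\sigma_k)$. It follows that $R_k=(1+o(1))\sigma_{k-2}$.

For large $k$, let $y^k$ be the rejected trial point with $t=t_k/\beta$. Then $\|y^k\|=O(\sigma_k)$ and $g^Ty^k=\sigma_k-p_k/\beta+o(p_k)$. Suppose that $g^Ty^k\ge\eta\sigma_k$ along a subsequence, with $\eta>0$. Then eventually every $j\in I(y^k)$ has $c_j=1$, and the mean value theorem gives

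$$F(y^k)=f_j(x^k)-(1+o(1))p_k/\beta\le R_k-\alpha t_kq_k/\beta .$$

This contradicts the rejection. Thus $\limsup g^Ty^k/\sigma_k\le0$, and the rejection yields

$$c_0(\sigma_k-p_k/\beta)+\alpha p_k/\beta\ge(1-o(1))\sigma_{k-2}.\tag{3.1}$$

The first term is at most $o(\sigma_k)$, so $\sigma_k\le\sigma_{k-2}\le(\alpha+o(1))p_k/\beta$. Substituting this bound for $\sigma_k$ in (3.1), we obtain

$$\sigma_{k-2}\le\big(\alpha-c_0(1-\alpha)+o(1)\big)p_k/\beta .$$

Hence there is $\nu>\beta/\alpha\ge4/27$ with $p_k\ge\nu\sigma_{k-2}$ for large $k$.

We finish with the classical argument for delay difference inequalities [12]. The ratios $u_k=\sigma_{k+1}/\sigma_k\in(0,1)$ satisfy $(1-u_k)u_{k-1}u_{k-2}\ge\nu$. Thus $u=\limsup u_k$ satisfies $(1-u)u^2\ge\nu$. But $(1-u)u^2\le4/27$ on $[0,1]$. □

In particular, the global convergence theorem of [1] holds if all points are regular.

For the converse, let the $f_j$ be $C^2$, and put $\varphi(x)=\max_{j\in\bar I}\bar g_j^Tx$. Then $F(x)=\varphi(x)+O(\|x\|^2)$ near $0$. The next lemma shows how to produce a prescribed step by the choice of $H_k$.

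**Lemma 3.1.** *Suppose that the $f_j$ are $C^2$. For $\kappa,\eta\in(0,1)$ there are $\bar R,a,b>0$ with the following property. Let $R=R_k\in(0,\bar R]$ and $x^k=R\xi$, and let $J=I_k\subseteq\bar I$ be independent at $0$. Let $p\in R^n$, with $\|\xi\|,\|p\|\le1/\kappa$, and put $D=-\max_{j\in J}\bar g_j^Tp$. Suppose that, for some $l\in\bar I$, the four numbers*

$$D,\qquad 1-\varphi(\xi+p)-\alpha D,\qquad 2\bar g_l^Tp+\alpha D,\qquad \bar g_l^T(\xi+p/\beta)+\alpha D/\beta-1\tag{3.2}$$

*are at least $\kappa$. Then some $H_k$ with eigenvalues in $[a,b]$ gives $\|x^{k+1}/R-\xi-p\|\le\eta$. If $|J|=1$, we can arrange $x^{k+1}=R(\xi+p)$.*

**Proof.** Take $r>0$ small and $\bar R=r^2$. The constants in $O(\cdot)$ depend only on the problem, $\alpha,\beta,\tau$ and $\kappa$. Let $\hat t$ be the power of $\beta$ with $\beta r<R/\hat t\le r$, so that $\hat t<r/\beta$. For $\theta\in[1-r,1+r]$, put $d=\theta(R/\hat t)p$.

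*The main direction.* Let $i\in J$ maximize $g_j(x^k)^Td-e_j(x^k)$, let $z$ be the maximum, and put $g=g_i(x^k)$. Since $e_j(x^k)=O(R)$ and $g_j(x^k)=\bar g_j+O(R)$ for $j\in J$,

$$-g^Td=(R/\hat t)(D+O(r)).\tag{3.3}$$

Thus $\|d\|$ and $-g^Td$ both lie between positive multiples of $r$. Let $\Pi$ be the orthogonal projector onto $d^\perp$, and set

$$H_k=\frac{gg^T}{-g^Td}+r^{-3}\Pi .$$

This matrix is positive definite. Once $r$ is fixed, $(g,d)$ lies in a compact subset of $\{g^Td<0\}$, which gives $a$ and $b$. Since $H_kd=-g$, the pair $(z,d)$ satisfies the KKT conditions of (2.2) with $\lambda_i=1$. So $d^k=d$ and $q_k=-g^Td$.

*The correction.* The solution $(\tilde d,\tilde z)$ of (2.3) minimizes $\tilde d^TH_k\tilde d+\tilde z^2$ subject to the equations in the second line of (2.3). The pair $(-d,-z)$ satisfies these equations up to $O(r^2)$. Since $J$ is independent at $0$, some pair $(-d,-z)+O(r^2)$ satisfies them exactly, and its objective value is $O(r)$. Hence $r^{-3}\|\Pi\tilde d\|^2=O(r)$. Whether or not the correction is discarded, we get

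$$\tilde d^k=\nu d+O(r^2),\qquad|\nu|\le1 .$$

*The line search.* For $t\in[\hat t,1]$, put $s=t/\hat t$. The trial point is

$$x(t)=R\big[\xi+s(1+\nu t)p+O(sr)\big],$$

and $\|x(t)\|^2=O(t^2r^2)=R\cdot O(sr)$. Together with (3.3), this gives

$$\frac{F(x(t))+\alpha tq_k}{R}=\varphi\big(\xi+s(1+\nu t)p\big)+\alpha sD+O(sr).\tag{3.4}$$

At $s=1$ this is at most $1-\kappa+O(r)$, so $\hat t$ satisfies (2.4). For $s\in[1/\beta,1/\hat t]$, it is at least

$$\bar g_l^T\xi+s\big(\bar g_l^Tp-s\hat t\,|\bar g_l^Tp|+\alpha D-Cr\big)$$

for a constant $C$. This lower bound is concave in $s$. At $s=1/\beta$ it is at least $1+\kappa-O(r)$. At $s=1/\hat t$ it is at least $\bar g_l^T\xi+(\alpha\kappa-Cr)\beta/r$. Both values exceed one for small $r$, so $t_k=\hat t$. Hence $x^{k+1}/R=\xi+p+O(r)$.

Finally, if $J=\{i\}$, then (2.3) gives exactly $\tilde d^k=\nu d$, where

$$\nu=\frac{\|d\|^\tau+f_i(x^k+d)-f_i(x^k)-g^Td}{1-g^Td}=O(r^2)$$

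is continuous in $\theta$. By the intermediate value theorem, some $\theta\in[1-r,1+r]$ satisfies $\theta(1+\nu\hat t)=1$. For this $\theta$ we have $x^{k+1}=R(\xi+p)$. □

For the rest of the construction we assume the following.

**(S)** The $f_j$ are $C^2$, the point $\bar x$ is singular and nonstationary, and the vectors $\bar g_j$, $j\in\bar I$, are pairwise distinct and not all parallel.

The cone generated by the $\bar g_j$ is then pointed and has at least two extreme rays. Let $E_1,E_2\subseteq\bar I$ be the disjoint sets of indices whose gradients lie on two such rays. Faces of a polyhedral cone are exposed, so there are $w_0,w_1,w_2$ such that, for $i=1,2$,

$$\bar g_j^Tw_0>0\ \ (j\in\bar I),\qquad \bar g_j^Tw_i=0\ \ (j\in E_i),\qquad \bar g_j^Tw_i<0\ \ (j\in\bar I\setminus E_i).$$

The next lemma says that one visit close to $\bar x$ can make the tolerance arbitrarily small.

**Lemma 3.2.** *Suppose that (S) holds, and let $\varepsilon,\varepsilon'>0$. There are points $x$ arbitrarily close to $0$, with $|I(x)|=1$, at which Algorithm A, started with $\varepsilon$, returns a tolerance at most $\varepsilon'$ and a set $J\subseteq\bar I\setminus E_1$ that is independent at $0$.*

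**Proof.** Choose $v$ near $-w_1$ such that the numbers $\bar g_j^Tv$, $j\in\bar I$, are distinct. Let $x=sv$ with $s>0$ small, and put $G(s)=\max_{j\in\bar I}e_j(sv)$. Exactly one index is active at $x$, and all the others have $e_j(x)\ge c_1s$ for some $c_1>0$. At $v=-w_1$, the difference $\varphi(v)-\bar g_j^Tv$ takes its positive maximum at every $j\in E_1$. So, for $v$ close enough to $-w_1$ and $s$ small,

$$e_j(sv)>\tfrac23G(s)\qquad\text{for } j\in E_1\cup(I\setminus\bar I).\tag{3.5}$$

The minimum of (2.1) is at most one. Hence $|e_j\lambda_j|\le1$ for all $j$ and $|1-\sum_j\lambda_j|\le1$. This gives $\lambda(x)=O(1/s)$ and $\rho(x)=O(s^{-1/2})$.

A set that is dependent at $0$ has at least two elements. It can therefore be produced only by a tolerance of at least $c_1s/\rho(x)\ge c_2s^{3/2}$, with $c_2>0$. Its Gram determinant at $x$ is $O(s^2)$, so it fails the test for small $s$. Thus the returned set $J$ is independent at $0$. In particular $\bar I\not\subseteq J$, and the returned tolerance $\varepsilon''$ is less than $\psi(s):=G(s)/\rho(sv)$.

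By Lemma 2.1, $\psi$ is continuous and positive for small $s$, and tends to zero with $s$. We can therefore take $s$ arbitrarily small with $\psi(s)=\frac32\,2^{-i}\varepsilon$ for some integer $i$. Since $\varepsilon''/\varepsilon$ is a power of two, $\varepsilon''\le\frac23\psi(s)$. This is at most $\varepsilon'$ for small $s$, and (3.5) gives $J\subseteq\bar I\setminus E_1$. □

**Theorem 3.2.** *Suppose that (S) holds, and let $\alpha,\beta,\tau$ be any admissible parameters. There is a starting point $x^0$ such that, for every sufficiently small $\varepsilon_{-1}$, some matrices satisfying (H3) produce a run converging to $\bar x$. Exactly one function is active at each iterate, so (H2) holds.*

**Proof.** We repeat a cycle of three steps on decreasing scales. Let $j_i$ be the index of the longest gradient in $E_i$, and put $\omega=(1+\beta)/2$. For $\delta>0$ and nonempty $J\subseteq\bar I\setminus E_1$, define

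$$y_J=\frac{\omega\,w_1}{\alpha\min_{j\in J}|\bar g_j^Tw_1|}+\frac{\delta\,w_0}{\bar g_{j_1}^Tw_0},\qquad y=\frac{\omega\,w_2}{\alpha|\bar g_{j_1}^Tw_2|}+\frac{2\delta\,w_0}{\bar g_{j_2}^Tw_0}.$$

For small $\delta$, we have $\varphi(y_J)=\delta$, attained only by $j_1$, and $\varphi(y)=2\delta$, attained only by $j_2$. Consider the following data for Lemma 3.1.

| Move | $\xi$ | $\xi+p$ | Working set | $l$ |
|---|---|---|---|---|
| 1 | $y/(2\delta)$ | $0$ | $\{j_2\}$ | $j_1$ |
| 2 | $0$ | $y_J$ | $J$ | $j_1$ |
| 3 | $y_J$ | $y$ | $\{j_1\}$ | $j_2$ |

As $\delta\to0$, the numbers (3.2) have the following limits:

- Move 1: $\ 1,\ \ 1-\alpha,\ \ +\infty,\ \ +\infty$.
- Move 2: $\ \omega/\alpha,\ \ 1-\omega,\ \ \omega,\ \ \omega/\beta-1$.
- Move 3: $\ \omega/\alpha,\ \ 1-\omega,\ \ 2m_J+\omega,\ \ (1/\beta-1)m_J+\omega/\beta-1$, where $m_J=-\lim\bar g_{j_2}^Ty_J>0$.

Fix $\delta<1/4$ so small that all the numbers (3.2) are positive. By continuity, there are $\kappa,\eta$ such that the numerical hypotheses of Lemma 3.1 hold whenever $\xi$ and $\xi+p$ are within $\eta$ of their values in the table. We also take $\eta$ so small that, on the closed ball $B_J$ with center $y_J$ and radius $\eta$, the maximum $\varphi$ is attained only by $j_1$ and is less than $3\delta/2$. Lemma 3.1 now provides $\bar R,a,b$.

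For all sufficiently small $R\in(0,\bar R]$, we have

$$\tfrac74\delta R<F(Ry)<\tfrac94\delta R,\qquad \Big\|\frac{Ry}{F(Ry)}-\frac{y}{2\delta}\Big\|\le\eta,\qquad F<\tfrac74\delta R\ \text{ on }RB_J .\tag{3.6}$$

Moreover, only $j_2$ is active at $Ry$, and only $j_1$ is active on each $RB_J$. By compactness, there is $\varepsilon(R)>0$ such that $I(x,\varepsilon)=I(x)$ at all these points for $\varepsilon\le\varepsilon(R)$.

Suppose that, for such an $R$,

$$x^k=Ry,\qquad R_k=F(Ry),\qquad\varepsilon_{k-1}\le\varepsilon(R).\tag{3.7}$$

This holds at $k=0$ if $x^0=Ry$ and $\varepsilon_{-1}\le\varepsilon(R)$. Put $R'=F(Ry)$. Since $x^k$ stays in the line search window for three iterations, $R_k=R_{k+1}=R_{k+2}=R'$.

We have $I_k=\{j_2\}$. Choose $x$ by Lemma 3.2, with $\varepsilon=\varepsilon_k$ and $\varepsilon'=\varepsilon(R')$, so close to $0$ that $\|x\|\le\eta R'$ and $F(x)\le\delta R'$. Move 1, with $\xi+p=x/R'$, gives $x^{k+1}=x$ exactly. Then $\varepsilon_{k+1}\le\varepsilon(R')$, and $J=I_{k+1}\subseteq\bar I\setminus E_1$ is independent at $0$. Move 2 gives $x^{k+2}\in R'B_J$, so $I_{k+2}=\{j_1\}$. Move 3 gives $x^{k+3}=R'y$ exactly.

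By (3.6), $R_{k+3}=F(R'y)$. Thus (3.7) holds at $k+3$ with $R'<\frac9{16}R$ in place of $R$. The theorem follows by induction. □

Combining the two theorems, we obtain the characterization.

**Corollary 3.1.** *Suppose that the $f_j$ are $C^2$ and $\beta\ge4\alpha/27$. Let $\bar x$ be a nonstationary point with pairwise distinct active gradients. Then $\bar x$ is an accumulation point, or equivalently the limit, of some run satisfying (H2) and (H3) if and only if these gradients are affinely dependent and not all parallel.*

The condition on $\beta$ holds whenever $\beta\ge2/27$, and in particular for the value $\beta=0.6$ used in [1].

## 4. Behavior near a solution

The matrices in Theorem 3.2 were chosen to cause failure. We now give conditions under which no such choice is needed, and $\varepsilon_{-1}$ is arbitrary.

A *leading set at $x$* is a nonempty set of the form $\{j:f_j(x)\ge\zeta\}$. Algorithm A always returns an independent leading set. Let $x^*$ be a global minimizer of $F$. Put $V=\operatorname{span}\{g_j(x^*):j\in I(x^*)\}$, and let $P$ be the orthogonal projector onto $V^\perp$. We assume the following.

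**(D)** $V\ne R^n$, and for all $x$ near $x^*$, no leading set at $x$ that is independent at $x$ certifies $x^*$.

**Theorem 4.1.** *Suppose that (H1) and (D) hold, and fix $a,b$ in (H3). There are $c,C,\eta>0$ such that every run satisfying (H3), with $x^0$ close enough to $x^*$, converges to a point $x^\infty$. Its computed directions have $\|d^k\|\ge c$, and*

$$\sum_{k\ge0}\big(t_k+\|x^{k+1}-x^k\|\big)\le C\big(F(x^0)-F(x^*)\big).\tag{4.1}$$

*Furthermore, the following hold.*

(i) *If $\operatorname{dist}(x^0-x^*,V^\perp)\le\eta\|x^0-x^*\|$, then $\|x^\infty-x^*\|\ge\frac12\|x^0-x^*\|$.*

(ii) *Suppose also that the $g_j$ are locally Lipschitz and that $\|H_k-H\|\le C_0\|x^k-x^*\|$, where $H$ is a fixed positive definite matrix and $C_0$ is fixed. Then the starting points of such runs with $x^\infty=x^*$ occupy a fraction $O(r^{\,n-\dim V})$ of the ball of radius $r$ about $x^*$.*

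**Proof.** Since $R_\infty\ge F(x^*)$, the first assertions follow from Lemma 2.2 with $K=0$. We also have

$$I_k\subseteq I(x^*).\tag{4.2}$$

Indeed, near $x^*$ a leading set that contains an index outside $I(x^*)$ contains all of $I(x^*)$, and so certifies $x^*$.

(i) With $L=\max_j\|g_j(x^*)\|$,

$$F(x^0)-F(x^*)\le L\operatorname{dist}(x^0-x^*,V^\perp)+o(\|x^0-x^*\|).$$

For small $\eta$, (4.1) bounds the length of the whole run by $\frac12\|x^0-x^*\|$.

(ii) Let $\|x^0-x^*\|\le r$. By (4.1), $\sum_kt_k=O(r)$ and $\|x^k-x^*\|=O(r)$. Since $Pg_j(x^*)=0$ for $j\in I(x^*)$, (2.5) and (4.2) give $PHd^k=O(r)$. Hence

$$\|PH(x^\infty-x^0)\|\le\sum_k\big(t_kO(r)+O(t_k^2)\big)=O(r^2).$$

So $x^\infty=x^*$ requires $\|PH(x^0-x^*)\|=O(r^2)$. The matrix $PH$ has rank $n-\dim V$, which gives the volume estimate. □

If $x^*$ is an isolated stationary point and $x^0$ is close enough to it, every limit $x^\infty\ne x^*$ above is nonstationary. For quadratics, the exceptional set has measure zero and (H2) can be verified.

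**Theorem 4.2.** *Suppose that $f_j(x)=\frac12x^TQx+\ell_j(x)$, where $Q$ is symmetric positive definite and the $\ell_j$ are distinct affine functions. Suppose that (D) holds, and take $H_k=Q$ for all $k$. Then, for almost every $x^0$ near $x^*$, the run is infinite, has exactly one active function at each iterate, and converges to a nonstationary point.*

**Proof.** Independence of a set $J$ does not depend on $x$ in this case. The model in (2.2) is exact, so the direction for the working set $J$ is $d_J(x)=x_J-x$, where $x_J$ minimizes $\max_{j\in J}f_j$. Also

$$F(x)+z=\max_{j\in J}f_j(x_J)-\tfrac12d_J^TQd_J .$$

Hence, for each independent $J$, the solution $(\tilde d_J(x),\tilde z_J(x))$ of (2.3) is a $C^1$ function of $x$.

Put $u^k=PQ(x^k-x^*)$. By (4.2), $Pg_j(x^k)=u^k$ for all $j\in I_k$. Then (2.3) and (2.5) give

$$u^{k+1}=\big(1-t_k-\chi_kt_k^2\,\tilde z_{I_k}(x^k)\big)u^k,$$

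where $\chi_k=0$ if the correction is discarded and $\chi_k=1$ otherwise. By (4.1), $\sum_kt_k$ is small, so the product of these factors converges to a nonzero number. Thus $x^\infty\ne x^*$ unless $x^0$ lies in the proper affine subspace $\{u^0=0\}$. Since $F$ is strictly convex, $x^*$ is its only stationary point.

It remains to exclude ties. The points with two or more active functions lie in a finite union $T$ of hyperplanes. Every step applies one of the countably many maps

$$x\mapsto x+td_J(x)+\chi t^2\tilde d_J(x),\qquad t\in\{1,\beta,\beta^2,\dots\},\quad\chi\in\{0,1\}.$$

By (4.1), the iterates stay in a fixed ball and only small values of $t$ occur. On that ball, each map that occurs differs from the identity by a map with Lipschitz constant at most $\frac12$. It therefore has a Lipschitz inverse, and its preimages of null sets are null. The same holds for finite compositions. Hence almost no run meets $T$. The remaining runs satisfy (H2), and they never stop because $\|d^k\|\ge c$. □

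We now make (D) explicit for

$$F(x)=h(x)+\sum_{i=1}^q|c_i(x)|=\max_{\sigma\in\{-1,1\}^q}\big(h(x)+\sigma^Tc(x)\big),\tag{4.3}$$

where $h$ and the $c_i$ are $C^1$. Let $Z=\{i:c_i(x^*)=0\}$. Suppose that $|Z|<n$ and that the $\nabla c_i(x^*)$, $i\in Z$, are linearly independent. There is then a unique $\mu\in[-1,1]^Z$ with

$$\nabla h(x^*)+\sum_{i\notin Z}\operatorname{sgn}(c_i(x^*))\nabla c_i(x^*)+\sum_{i\in Z}\mu_i\nabla c_i(x^*)=0 .$$

Define the *total dual slack* $S=\sum_{i\in Z}(1-|\mu_i|)$.

**Proposition 4.1.** *Under these assumptions, (D) holds if and only if $S>2$. Moreover, every leading set that certifies $x^*$ has at least $2^{S/2}$ elements.*

**Proof.** For $\sigma\in I(x^*)$ we have $g_\sigma(x^*)=\sum_{i\in Z}(\sigma_i-\mu_i)\nabla c_i(x^*)$. Thus $V\ne R^n$. Also, $J$ certifies $x^*$ exactly when $\mu$ is a convex combination of the vectors $(\sigma_i)_{i\in Z}$, $\sigma\in J\cap I(x^*)$.

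Let $J$ be a leading set at $x$ that certifies $x^*$, and choose signs $v_i$ with $v_ic_i(x)=|c_i(x)|$. Call $i$ a *flip* of $\sigma$ if $\sigma_i\ne v_i$. Undoing a flip does not decrease $f_\sigma(x)$, so $J$ is closed under this operation. In the convex combination representing $\mu$, the mean number of flips in $Z$ is

$$\tfrac12\sum_{i\in Z}(1-v_i\mu_i)\ge S/2 .$$

Hence some member of $J$ has at least $S/2$ flips, and $|J|\ge2^{S/2}$. If $S>2$, then $J$ contains $v$, two single flips $v^i,v^l$ and the double flip $v^{il}$. The identity $f_v+f_{v^{il}}=f_{v^i}+f_{v^l}$ shows that $J$ is dependent. This proves (D).

Now let $S\le2$. Choose $v\in I(x^*)$ with $v_i\mu_i=|\mu_i|$ for $i\in Z$. There are points $x$ arbitrarily close to $x^*$ with $c_i(x)=tv_i$ for all $i\in Z$ and some small $t>0$. At such a point, $v$ and its single flips in $Z$ form an independent leading set. The weights $1-S/2$ on $v$ and $(1-|\mu_i|)/2$ on $v^i$ show that this set certifies $x^*$. So (D) fails. □

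**Remark 4.1.** The proofs of Lemma 2.2 and Theorem 4.1 use only two facts about Steps 1 and 3: the working sets are noncertifying leading sets, and $\|\tilde d^k\|\le\|d^k\|$. Hence, for (4.3) under the above assumptions, the conclusions of Theorem 4.1 hold for every rule that selects a leading set with fewer than $2^{S/2}$ elements. The slack $S$ can equal $n-1$. A rule that selects the largest functions may therefore need exponentially many of them, although $|Z|+1\le n$ well chosen functions certify the solution.

## 5. Examples

The following examples are consequences of the results above and involve no computation.

**Example 5.1.** Let $n=4$ and

$$F(x)=\tfrac12\|x-(0,0,0,2)^T\|^2+\|x\|_1,$$

written as a maximum of 16 quadratics. Then $x^*=(0,0,0,1)^T$, $\mu=0$ and $S=3$. Take $H_k$ to be the identity. This is the exact Hessian and the initial matrix used in [1], and the BFGS update leaves it unchanged, with or without Powell's damping.

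By Theorem 4.2, for any $\alpha,\beta,\tau,\varepsilon_{-1}$, almost every run starting near $x^*$ converges to a nonstationary point. These runs satisfy (H1)–(H3), all level sets are compact, and $\varepsilon_k\to0$. So Lemma 2.1(ii) and Theorem 3.1 of [1] do not follow from their hypotheses if independence is imposed only at the iterates.

**Example 5.2.** The same happens in the plane with the four functions $\frac12\|x\|^2+cx_1$, $c\in\{-2,-1,1,2\}$. Any three indices are dependent, and a leading set with at most two elements has slopes $c$ of one sign. Thus (D) holds at $x^*=0$, and Theorem 4.2 applies.

**Example 5.3.** We show that the constant $4/27$ cannot be lowered. Let $\beta<4\alpha/27$ and $n=1$. For small $\eta>0$, take

$$f_1=x,\quad f_2=(1-\eta)x,\quad f_3=(1-2\eta)x,\quad f_4=\eta x,\quad f_5=-1-x .$$

The point $0$ is nonstationary, and its active gradients are distinct and parallel. At $x>0$ the working set is $\{1\}$ or $\{1,2\}$.

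In Lemma 3.1, take $\xi\in[\frac49-\eta,1]$, $p=-\xi/3$ and $l=4$. Up to $O(\eta)$, the numbers (3.2) are

$$\frac\xi3,\qquad1-\frac{(2+\alpha)\xi}3,\qquad\frac{\alpha\xi}3,\qquad\frac{\alpha\xi}{3\beta}-1 .$$

Since $4\alpha/(27\beta)>1$, they have a positive lower bound for small $\eta$. Starting from a small $x^0>0$, we can therefore choose matrices satisfying (H3) such that $|x^{k+1}/x^k-\frac23|\le\eta/2$ at every step. Indeed, these bounds keep $\xi=x^k/R_k$ in $[(\frac23-\frac\eta2)^2,1]\subseteq[\frac49-\eta,1]$. The run satisfies (H2) and converges to $0$.

## 6. Concluding remarks

Under the hypotheses of Corollary 3.1, linear independence at a nonstationary point is exactly what prevents Algorithm B from converging to it, except when all the active gradients are parallel. For strictly convex $\ell_1$-regularized quadratics with a nonzero minimizer and $S>2$, false convergence is the typical local behavior even with exact Hessians. By Remark 4.1, resetting the tolerance or replacing the determinant by another test of independence does not remove the obstruction in Theorem 4.1.

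The classical remedy does remove it. Suppose that (2.2) is built on $\{j:e_j(x^k)\le\varepsilon\}$ with a fixed $\varepsilon>0$, and the determinant test only decides whether a correction is computed. Then the proof of Theorem 3.1(i) and (ii) shows that, under (H1) and (H3), all accumulation points are stationary.

We have not determined whether Theorem 3.2 holds for every initial tolerance, or when some active gradients coincide. The typical behavior of the algorithm on (4.3) when $|Z|\ge2$ and $S\le2$ also remains open.
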